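# LEGENDRIANS FROM UNORDERED FRONTS: UNIQUENESS AND STABLE INVERSION THROUGH ARBITRARY CAUSTICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An invertible contact map can trace a Hamilton–Jacobi front back to its initial profile, once the front has been lifted to jet space. The usual lift needs ordered rays and mild singularities, and its error bound blows up at caustics. We show that these restrictions are not intrinsic to the inverse problem. In every dimension, an embedded $C^1$ Legendrian with proper front projection is determined by its front as a set. No genericity is assumed. Our main theorem makes the recovery almost Lipschitz. If two Legendrians with bounded $C^k$ geometry fit the same unordered point cloud, with noise $\varepsilon$ and ray spacing $h$, then they are within $(\varepsilon+h^{k/(n+2)})^{1-C_n/\sqrt k}$ of each other for large $k$. The bound includes momentum, is local in the observation window, and is uniform over all caustics. We also show that Lipschitz recovery is impossible, even for profile values. As consequences, unlabelled folded fronts stably determine initial profiles and the contact map itself.

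## 1 INTRODUCTION

A solution of a Hamilton–Jacobi equation stays smooth in jet space after its graph has folded. Contact networks use this fact by learning the evolution of position, action and momentum as one invertible map, and such networks are now known to be universal (Anonymous, 2027; Lowell et al., 2026). An observed front, however, records only position and action. We ask how much information this projection loses.

Anonymous (2027), the starting point of this paper, recover the momentum of a complete, ordered, one-dimensional front with generic cusps. Their error bound degenerates at the cusps. In two dimensions they supply the terminal momentum, and their maps are trained on full jets. They leave open recovery across higher-dimensional caustics, and recovery from unordered or incomplete observations.

Two classical theorems bear on these questions. Zakalyukin's lemma identifies a Legendrian from its front when the regular points are dense (Zakalyukin, 1984; Honda et al., 2021). Fu's uniqueness theorem needs no density, but it uses the orientation and multiplicity of every sheet (Fu, 1989). Neither gives an error bound. Appendix H discusses other related work.

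There are two obstacles. An open set of rays can focus onto a set of lower dimension, where the front displays no slope. Sheets can also hide one another, so that noisy data do not reveal how many are present.

Our approach follows the *parity* of the number of sheets of two competing fronts. Parity can be transported by free propagation, and a very short propagation makes a focused region visible. A weighted induction then keeps poorly resolved sheets from corrupting the count.

The paper makes three contributions:

- **Uniqueness.** The front, as a set, determines the Legendrian in every dimension and for every caustic (Theorem 3.1).
- **Stability.** Recovery from sparse, noisy, unordered samples is Hölder stable, with an exponent that tends to one with the smoothness (Theorem 3.2). The exponent one is not attainable (Proposition 3.3).
- **Inversion and learning.** Point clouds determine initial profiles, with model error entering linearly. They also determine the contact map, without ray labels or momenta (Corollaries 4.1 and 4.2).

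## 2 FRONTS AND THE RECOVERY PROBLEM

**Legendrians and fronts.** Points of $J^1(\mathbb R^n)$ are written $z=(x,u,p)$, and the contact form is $\alpha=du-p\cdot dx$. A *Legendrian* is an embedded $n$-dimensional submanifold $L$, without boundary, on which $\alpha$ vanishes. It need not be connected or orientable. Its *front* is $\pi(L)$, where $\pi(z)=(x,u)$. We say that $z$ lies *over* $U\subset\mathbb R^{n+1}$ if $\pi(z)\in U$.

The jet $j^1u_0(s)=(s,u_0(s),\nabla u_0(s))$ of a profile is Legendrian, and so is its image under a contact map. An example is free propagation,

$$S_t(x,u,p)=\big(x+tp,\ u+\tfrac t2|p|^2,\ p\big).\tag{1}$$

If $u_0=-|s|^2/2$ on an open set, then $\pi\circ S_1$ sends all of those rays to a single point. Such fronts are allowed throughout.

**Bounded geometry.** Let $U\subset\mathbb R^{n+1}$ be an open observation window. Let $U_R$ be the set of points at distance greater than $R$ from its complement, and let $\mathbb D$ be the closed unit ball of $\mathbb R^n$.

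For $k\ge2$ and $K\ge1$, the class $\mathcal L_k(K,U)$ consists of the Legendrians $L\subset\{|p|\le K\}$ with the following property. Each $z\in L$ over $U$ has a $C^k$ chart $\iota_z:\mathbb D\to L$ with $\iota_z(0)=z$ and

$$\|D^j\iota_z\|\le K\ \ (1\le j\le k),\qquad|\iota_z(s)-\iota_z(s')|\ge|s-s'|/K,\qquad L\cap B(z,1/K)\subset\iota_z(\mathbb D).\tag{2}$$

These conditions make $\pi|_L$ proper over $U$. They impose nothing on its rank.

**Observations.** The data are a set $Y\subset\mathbb R^{n+1}$ with no further structure. We say that $L$ *$(\varepsilon,h)$-fits $Y$ over $U$* if:

1. every point of $Y\cap U$ is within $\varepsilon$ of $\pi(L)$;
2. every $z\in L$ over $U$ is within $h$ of some $\tilde z\in L$ with $\operatorname{dist}(\pi(\tilde z),Y)\le\varepsilon$.

For instance, sample rays at spacing $h$, record their positions and actions with errors at most $\varepsilon$, and discard the labels. The true Legendrian fits the resulting cloud. When $h=0$ and $U=\mathbb R^{n+1}$, fitting means that $Y$ and $\pi(L)$ are within Hausdorff distance $\varepsilon$.

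## 3 UNIQUENESS AND STABILITY THEORY

**Exact fronts.** The first result needs only one derivative.

**Theorem 3.1** (A front determines its Legendrian)**.** *Let $L,L'$ be $C^1$ Legendrians whose front projections are proper over an open set $U$. If $\pi(L)\cap U=\pi(L')\cap U$, then $L$ and $L'$ coincide over $U$.*

Appendix B contains the proof. Equal fronts have equal slopes almost everywhere, so a generic curve crosses the front of $L\sqcup L'$ an even number of times. This evenness survives free propagation in one coordinate. After $n$ such steps, any prescribed point of $L$ can be made regular.

**Noisy and unordered fronts.** Our main result is the following.

**Theorem 3.2** (Almost Lipschitz recovery)**.** *For each $n\ge1$ there is a constant $C_n$ with the following property. Let $k>C_n^2$ and*

$$\theta=1-C_n/\sqrt k.$$

*For $K\ge1$ and $0<R\le1$ there is $\delta_0=\delta_0(n,k,K,R)>0$ such that the following holds. Suppose that $L,L'\in\mathcal L_k(K,U)$ both $(\varepsilon,h)$-fit the same set over $U$, and that*

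$$\varepsilon+h^{k/(n+2)}\le\delta,\qquad0<\delta\le\delta_0.\tag{3}$$

*Then every $z\in L$ over $U_R$ satisfies $\operatorname{dist}(z,L')\le\delta^\theta$. The same holds with $L$ and $L'$ exchanged.*

The distance is measured in jet space, so the estimate controls momentum at the caustic itself. For a family with uniform bounds at every order, it gives error $O(\varepsilon^{1-\eta}+h^m)$ for every $\eta>0$ and every $m$. Every admissible fit to the cloud has this accuracy, with no need to order or differentiate the data.

The proof occupies Appendices C–F. We cover the Legendrians by patches of diameter about $\delta^{1/k}$, on which they are polynomial up to error $O(\delta)$. If a patch projects with thickness well above $\delta$, we compare it with the other Legendrian directly. Otherwise we propagate it for a short time and use an approximate parity argument.

The difficulty is that thin patches can still contain small visible sheets, which disturb the parity. We therefore treat patches in decreasing order of projected area. Each round loses a fixed power of $\delta^{1/k}$ in accuracy, while round $i$ lowers the area threshold by a power proportional to $i$. About $\sqrt k$ rounds reach every patch.

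**Necessity of a loss.** For graphs of bounded slope, Hausdorff distance controls values linearly. After folding, the front no longer controls the initial values in this way.

**Proposition 3.3** (Failure of Lipschitz recovery)**.** *Let $n\ge1$ and $k\ge2$. For arbitrarily small $\varepsilon$ there are smooth compactly supported profiles $u_0,v_0$, uniformly bounded in $C^{k+1}$, whose fronts under $S_1$ are within Hausdorff distance $\varepsilon$, while*

$$\|u_0-v_0\|_\infty\ge c\,\varepsilon^{1-1/(k+2)}.$$

In the example, one nearly focused bundle of rays screens another (Appendix G.3). Thus the best exponent in Theorem 3.2 tends to one as $k\to\infty$, and is smaller than one for every $k$.

## 4 RECOVERY OF PROFILES AND CONTACT MAPS

**Admissible models.** Let $K\ge2$ and $\mathcal Z=\{|x|\le1,\ |u|\le K,\ |p|\le K\}$. An *admissible map* is a $C^k$ contact embedding $\Phi$ of a neighborhood of $\mathcal Z$ such that, on $\mathcal Z$, its derivatives of orders $1,\dots,k$ are bounded by $K$ and $|\Phi(z)-\Phi(z')|\ge|z-z'|/K$. An *admissible profile* is a function $u_0\in C^{k+1}(\mathbb D)$ whose derivatives of orders $0,\dots,k+1$ are bounded by $K$.

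An admissible pair $(\Phi,u_0)$ *explains* $Y$ over $U$ if the Legendrian $\Phi(j^1u_0(\operatorname{int}\mathbb D))$ $(\varepsilon,h)$-fits $Y$ over $U$, and its rim $\pi\Phi(j^1u_0(\partial\mathbb D))$ misses $U$. In this section $k,\theta$ are as in Theorem 3.2, and (3) holds with a possibly smaller $\delta_0$. Constants depend only on $n,k,K,R$.

**Inversion with a learned map.** In the first corollary, $\Phi$ is the true evolution and $\Psi$ is a fitted contact network.

**Corollary 4.1** (Profile recovery)**.** *Suppose that $(\Phi,u_0)$ and $(\Psi,v_0)$ explain the same set over $U$. Whenever $\pi\Phi(j^1u_0(s))\in U_R$,*

$$|u_0(s)-v_0(s)|+|\nabla u_0(s)-\nabla v_0(s)|\le C\big(\delta^\theta+\|\Phi-\Psi\|_{C^0(\mathcal Z)}\big).$$

Exact contactness of $\Psi$ has a specific role here. It makes the predicted jet Legendrian, so that Theorem 3.2 applies to it.

**Learning from fronts alone.** Let $\ell_{a,b}(x)=a\cdot x+b$, and let $\mathcal P$ be an $h$-dense subset of the ball $|(a,b)|\le1$.

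**Corollary 4.2** (Identification of the contact map)**.** *Suppose that, for each $(a,b)\in\mathcal P$, the pairs $(\Phi,\ell_{a,b})$ and $(\Psi,\ell_{a,b})$ explain the same set $Y_{a,b}$ over $U$. Then*

$$|\Phi(z)-\Psi(z)|\le C\delta^{\theta(1-1/k)}$$

*at every $z=j^1\ell_{a,b}(x)$ with $|x|\le\frac12$, $|(a,b)|\le\frac12$ and $\pi\Phi(z)\in U_R$.*

Terminal point clouds of known plane waves therefore determine all $2n+1$ components of the map. Both corollaries are proved in Appendix G.

## 5 LIMITATIONS AND CONCLUSION

**Scope.** The constant $C_n$ is explicit but very large, so Theorem 3.2 is an asymptotic statement about smooth data. The optimal loss in the exponent lies between orders $1/k$ and $1/\sqrt k$, and we do not determine it. We also do not claim that the power of $h$ is optimal. Noise is bounded, momentum is bounded, and every branch inside the window must be sampled. The results bound the error of any admissible fit, but do not give an efficient algorithm for finding one.

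**Conclusion.** Projecting a Legendrian to an unordered front loses no information. For smooth Legendrians it costs only an arbitrarily small power of the noise, whatever the caustic. Ray labels and momentum measurements are therefore unnecessary in principle, both for inverting a contact evolution and for identifying it.

## A CONTACT GEOMETRY AND PARITY CONVENTIONS

In this appendix $\Gamma=L\sqcup L'$ is the disjoint union of two $C^1$ Legendrians in $\{|p|\le K\}$. A common point of $L$ and $L'$ thus counts twice. We write $|E|$ for Lebesgue measure and $\asymp$ for equality up to constant factors.

**Free propagation.** The map (1) factors as $S_t=S_{t,n}\circ\dots\circ S_{t,1}$, where

$$S_{t,j}(x,u,p)=\big(x+tp_j\mathbf e_j,\ u+\tfrac t2p_j^2,\ p\big).$$

Each factor preserves $\alpha$, and is uniformly bi-Lipschitz on $\{|p|\le K\}$ for $|t|\le2$.

The map $(dx,dp)$ sends a Legendrian tangent plane, with bounded distortion, to a Lagrangian plane. That plane has an orthonormal basis $(\cos\vartheta_i\,v_i,\ \sin\vartheta_i\,v_i)$, where the $v_i$ are orthonormal in $\mathbb R^n$. On it, $d(x+tp)$ has singular values $|\cos\vartheta_i+t\sin\vartheta_i|$.

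**Lemma A.1** (Choice of time)**.** *Given $0<t_0\le1$ and at most two such planes, there is $t\in[t_0,2t_0]$ for which all their angles satisfy*

$$|\cos\vartheta_i+t\sin\vartheta_i|\asymp|\cos\vartheta_i|+t.$$

*Proof.* The upper bound is immediate. Choose $t$ at distance at least $t_0/(8n)$ from all the numbers $-\cot\vartheta_i$. If $|\cos\vartheta_i|\ge4t_0|\sin\vartheta_i|$, the left side is at least $|\cos\vartheta_i|/2$, and $|\cos\vartheta_i|\ge t_0/2$. Otherwise $|\sin\vartheta_i|\ge1/5$ and $|\cos\vartheta_i|\le4t_0$, and the left side is at least $t_0/(40n)$. □

**Projected area.** For $E\subset\Gamma$ put $\mu(E)=\int_E|dx_1\wedge\dots\wedge dx_n|$. Let $\gamma$ be a $C^1$ curve in $\mathbb R^{n+1}$. Since $du=p\cdot dx$ on $\Gamma$, the area formula for $(z,q)\mapsto\pi(z)-\gamma(q)$ gives

$$\big|\{y:\ y+\gamma\text{ meets }\pi(E)\}\big|\le C\operatorname{length}(\gamma)\,\mu(E).\tag{4}$$

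By Sard's theorem in equal dimensions, almost every translate of $\gamma$ is transverse to $\pi|_\Gamma$.

**Parity functions.** We use two standard facts from intersection theory modulo two (Guillemin & Pollack, 1974). Their $C^1$ versions follow by smoothing.

First, let $\varphi$ map an $n$-manifold without boundary to $\mathbb R^{n+1}$, properly over an open ball $\Omega$. There is a locally constant function $\chi:\Omega\setminus\operatorname{im}\varphi\to\mathbb Z/2$ whose increment along each transverse path is the number of crossings, counted in the source. It is unique up to a constant. We call it a *parity function* of $\varphi$, or of $\Gamma$ when $\varphi=\pi|_\Gamma$.

Second, suppose that $\varphi$ is the boundary restriction of a map $F$ on an $(n+1)$-manifold, also proper over $\Omega$. Then $\#F^{-1}(y)\bmod2$ agrees almost everywhere with a parity function of $\varphi$.

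Put $q_0=K+1$ and $K_1=2q_0^2$. Fix $j$ and $t>0$, and set

$$\gamma(q)=\big(tq\,\mathbf e_j,\ tq^2/2\big),\qquad|q|\le q_0.$$

Both $|\gamma|$ and the displacement under $S_t$ are at most $K_1t/2$. A *crossing for $y$* is a pair $(z,q)\in\Gamma\times(-q_0,q_0)$ with $\pi(z)=y-\gamma(q)$. It is *positive* if $p_j(z)>q$.

**Lemma A.2** (Transport of parity)**.** *Let $\chi$ be a parity function of $\Gamma$ on $\Omega$. On the concentric ball whose radius is smaller by $K_1t$, a parity function of $S_{t,j}\Gamma$ is given almost everywhere by*

$$\tilde\chi(y)=\chi\big(y-\gamma(-q_0)\big)+\#\{\text{positive crossings for }y\}\pmod2.\tag{5}$$

*Proof.* Apply the second fact to $F(z,q)=\pi(z)+\gamma(q)$ on $\{-q_0\le q\le p_j(z)\}$. One boundary component maps by $\pi+\gamma(-q_0)$, and the other by $\pi\circ S_{t,j}$. Interior preimages are exactly the positive crossings. □

The Jacobian measure of $F$ is $t\,|q-p_j(z)|\,d\mu\,dq$.

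## B PROOF OF FRONT UNIQUENESS

*Proof of Theorem 3.1.* Fix $z_0\in L$ over $U$, and a ball $\Omega$ about $\pi(z_0)$ with closure in $U$. Discard the points not over $\Omega$. By properness, the momentum is then bounded.

We first note a property of any $\Gamma$: for almost every $x$, two points with position $x$ and the same action have the same momentum. Indeed, almost every $x$ is a regular value of the position map, and the regular points are covered by countably many jets $j^1f$. For two of them, the set $\{f=f',\ \nabla f\ne\nabla f'\}$ is null.

Call the pair *matched* over a ball if, for almost every $x$, the two Legendrians have the same points with position $x$ over that ball. By the preceding paragraph, equal fronts give a matched pair over $\Omega$.

We claim that applying $S_{t,j}$ to a matched pair gives a matched pair, over a ball smaller by $K_1t$. By the area formula, the points belonging to only one Legendrian have $\mu$-measure zero. By (4), almost every translate of a curve therefore meets the front only in pairs of identical jets. Applied to segments, this shows that $\chi$ is constant. Applied to the parabolas in (5), it shows that $\tilde\chi$ is constant.

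Consequently, on almost every vertical line, each action value is taken by an even number of points of $S_{t,j}\Gamma$. These points have the same momentum, so they are the same jet. Each Legendrian is embedded and contributes that jet at most once. Hence both contain it, which proves the claim.

By Lemma A.1, choose a small $t$ for which $x+tp$ is a local coordinate on $L$ at $z_0$. After $n$ applications of the claim, $S_tL$ and $S_tL'$ are matched over a ball containing $\pi(S_tz_0)$. Thus $L'$ contains a dense subset of a neighborhood of $z_0$ in $L$. Properness gives $z_0\in L'$. The reverse inclusion is symmetric. □

## C PATCHES AND SHEET COUNTS

### C.1 Setting and polynomial tools

Appendices C–F use the hypotheses of Theorem 3.2. Fix $z_0\in L$ over $U_R$, and let $V$ be the closed ball of radius $R/2$ about $\pi(z_0)$. A jet is *inner* if it lies over $B(\pi(z_0),R/3)$. Set

$$w=\delta^{1/k},\qquad M=w^{-n},\qquad\lambda=w^{3n+1},\qquad\text{so that }M^3\lambda=w.$$

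Constants $c,C>0$ depend only on $n,k,K,R$, and $\delta$ is small in terms of them. Lengths denoted $\rho$ or $r$ lie in $[\delta,C\delta^\theta]$, and $0\le t\le2\delta^\theta$.

From now on, $\Gamma$ denotes either $L\sqcup L'$ or its image under $S_{t,j}\circ\dots\circ S_{t,1}$. Each of its two Legendrians satisfies (2) over a neighborhood of $V$, with $C$ in place of $K$.

The *patch* at $z$ is the map $z(s)=\iota_z(ws)$, $s\in\mathbb D$. It is within $C\delta$ in $C^1(\mathbb D)$ of its Taylor polynomial of degree $k-1$. It contains every point of its Legendrian within $cw$ of $z$. Boundedly many charts cover the part of $\Gamma$ over $V$, so a $cw$-separated set there has at most $CM$ points. In particular, $CM$ patches cover that part.

We use three facts about polynomials of bounded degree.

**(T1) Thickening.** Let $E$ be a semialgebraic set of bounded complexity in a cube of side $l$ in $\mathbb R^n$. For $d\le Cl$, its $d$-neighborhood has measure at most $|E|+Cdl^{n-1}$. To see this, thicken one coordinate at a time. By the Tarski–Seidenberg theorem, each intermediate set meets each line in boundedly many intervals (Bochnak et al., 1998).

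**(T2) Minors.** Let $P:\mathbb D\to\mathbb R^n$ be polynomial, let $\Delta$ be a $j\times j$ minor of $DP$, and let $W$ be a cube of side $l$. Then $\int_{P^{-1}(W)}|\Delta|\le Cl^j$. Indeed, complete the $j$ relevant components of $P$ by the $n-j$ unused coordinates. The resulting map has Jacobian $\pm\Delta$, and Bézout's theorem bounds its number of regular preimages. Now apply the area formula.

**(T3) Remez inequality.** If $E\subset\mathbb D$ and $|E|\ge c$, every polynomial $P$ of bounded degree satisfies $\|P\|_{C^1(\mathbb D)}\le C\sup_E|P|$. This is the inequality of Brudnyi & Ganzburg (1973), combined with equivalence of norms.

### C.2 Counting estimates

The next lemma is a local form of estimates of Yomdin (1983; 1987), proved by his method. Let $\kappa(z)=\min\{|dx(v)|:v\in T_z\Gamma,\ |v|=1\}$. Call $x\in\mathbb R^n$ *$\rho$-bad* if it is within $4\rho$ of

$$\{x(z):\ z\in\Gamma\text{ over }V,\ \kappa(z)<\rho\},$$

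and *$\rho$-good* otherwise.

**Lemma C.1** (Area and near-critical values)**.** *Let $W\subset\mathbb R^n$ be a cube of side $r\ge\rho$.*

*(a) The points of $\Gamma$ over $V$ with $x\in W$ have $\mu$-measure at most $CMr^n$.*

*(b) The $\rho$-bad points of $W$ are covered by $CM(r/\rho)^{n-1}$ cubes of side $\rho$.*

*Proof.* Consider one of the $CM$ patches. Let $X$ be its position map, $P$ the Taylor polynomial of $X$, and $W'$ a fixed dilate of $W$.

By multilinearity, $|\det DX|$ is bounded by a sum of terms $C\delta^{n-j}|\Delta|$, where $\Delta$ is a $j\times j$ minor of $DP$ and $0\le j\le n$. By (T2), its integral over $P^{-1}(W')$ is at most $Cr^n$. This gives (a).

Let $E\subset P^{-1}(W')$ be the set where the least singular value of $DP$ is at most $C\rho$. On $E$, the determinant is bounded by $C\rho$ times the largest minor of order $n-1$. Hence $|P(E)|\le C\rho r^{n-1}$ by (T2). By (T1), any $C\rho$-neighborhood of $P(E)$ obeys the same bound. Such a neighborhood contains every grid cube of side $\rho$ that meets a bad point of $W$ caused by this patch. This gives (b). □

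**Lemma C.2** (Sheets)**.** *Let $x_0$ be $\rho$-good. Every inner $z\in\Gamma$ with $|x(z)-x_0|<4\rho$ lies on a unique sheet $j^1f\subset\Gamma$ defined on $B(x_0,4\rho)$. The map $j^1f$ is $1/\rho$-Lipschitz. There are at most $CM$ such sheets. Distinct sheets of the same Legendrian, restricted to $B(x_0,3\rho)$, are at distance at least $c\rho$.*

*Proof.* Lift the segments issuing from $x(z)$. Since $|du|\le K|dx|$, the lifts stay over the interior of $V$, where they have $\kappa\ge\rho$. They are therefore $1/\rho$-Lipschitz, and properness lets them continue across the ball. The resulting section is Legendrian, so it is a jet. Its image is a connected component of the part of $\Gamma$ with $x\in B(x_0,4\rho)$.

Each sheet has $\mu$-measure $c\rho^n$, so Lemma C.1(a) bounds their number. By (2), two points of one Legendrian at distance less than $c\rho$ are joined in it by a path shorter than $\rho$. If their positions lie in $B(x_0,3\rho)$, that path stays in one sheet. □

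For $E\subset\mathbb R^n$, let $m(E)$ be the $\mu$-measure of the inner points with position in $E$. Call $x$ *$(\rho,b,\phi)$-exceptional* if it is $\rho$-bad, or if two inner points of $\Gamma$ with position $x$ satisfy $|u-u'|\le b$ and $|p-p'|\ge\phi$.

**Lemma C.3** (Transverse near-crossings are rare)**.** *Let $0<\phi\le1$, and let $E$ be the set of exceptional points in a cube of side $r\ge\rho$. Then*

$$|E|+m(E)\le CM^3\Big(\frac\rho r+\frac b{\phi^2\rho}\Big)r^n.$$

*The bad points alone contribute at most $CM^2\rho r^{n-1}$.*

*Proof.* The last assertion combines the two parts of Lemma C.1. Cover the good points by $C(r/\rho)^n$ cubes of diameter $\rho$, each containing a good point.

On one cube, let $g$ be the difference of two sheet functions. Then $\|D^2g\|\le2/\rho$. Divide each line segment of the cube in direction $i$ into $C/\phi$ intervals of length at most $c\phi\rho$. If $|\partial_ig|\ge\phi/\sqrt n$ somewhere on an interval, then $|\partial_ig|\ge\phi/(2\sqrt n)$ throughout it. The part of that interval where $|g|\le b$ has length at most $Cb/\phi$.

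By Fubini's theorem, $\{|g|\le b,\ |\nabla g|\ge\phi\}$ occupies at most a fraction $Cb/(\phi^2\rho)$ of the cube. There are at most $CM^2$ pairs of sheets, and $m$ has density at most $CM$ on the cube. □

**Lemma C.4** (From samples to most points)**.** *Consider a patch of $L$ centered over $B(\pi(z_0),R/4)$. For all $s\in\frac34\mathbb D$ outside a set of measure $Cw$,*

$$\operatorname{dist}\big(\pi z(s),\pi(L')\big)\le C\delta.$$

*The same holds with $L$ and $L'$ exchanged.*

*Proof.* Let $P$ be the Taylor polynomial of $\pi z(s)$. Let $P_i$ be the corresponding polynomials of $CM$ patches covering $L'$ over $V$. The sets

$$E_i=\{s\in\mathbb D:\ \operatorname{dist}(P(s),P_i(\mathbb D))\le C\delta\}$$

are semialgebraic of bounded complexity, and the conclusion holds on their union. The fitting conditions show that every point of $\frac34\mathbb D$ is within $Ch/w$ of that union. By (T1), the uncovered part has measure at most $CMh/w$. Finally, (3) gives $h\le w^{n+2}$. □

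## D APPROXIMATE PARITY

Fix $y_0\in B(\pi(z_0),R/4)$ and $t>0$. Put $\Omega_j=B\big(y_0,(n+1-j)K_1t\big)$ for $-1\le j\le n$, and define

$$\operatorname{osc}(\chi,\Omega)=t^{-n-1}\min_{i\in\mathbb Z/2}\big|\{y\in\Omega:\chi(y)\ne i\}\big|.$$

Call $z\in\Gamma$ *$\rho$-regular* if it lies on a $1/\rho$-Lipschitz jet $j^1f\subset\Gamma$ defined on $B(x(z),\rho)$. In both lemmas below, $0<\beta\le\lambda$ and $\rho=\beta^2t\ge\delta$.

**Lemma D.1** (Matching gives nearly constant parity)**.** *Suppose that every $\rho$-regular point of $\Gamma$ over $\Omega_{-1}$ is within $e=\beta^4t$ of the other Legendrian. Then $\operatorname{osc}(\chi,\Omega_0)\le\beta$.*

*Proof.* Tile $\mathbb R^n$ by cubic cells of diameter $\rho$. Call a cell good if it contains a $\rho$-good point $x_0$, and bad otherwise.

For a good cell, take a sheet $j^1f$ on $B(x_0,4\rho)$ whose front meets $\Omega_0$. For $|x-x_0|\le2\rho$, the point $j^1f(x)$ is $\rho$-regular and lies over $\Omega_{-1}$. It is therefore within $e$ of a sheet $j^1f'$ of the other Legendrian. Since $e=\beta^2\rho$, the separation in Lemma C.2 makes that sheet unique and locally constant in $x$. Thus it is independent of $x$, and $|f-f'|\le(K+1)e$ on the cell.

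The same argument applies to $f'$, and separation shows that its partner is $f$. The relevant sheets are therefore arranged in disjoint pairs. To each pair attach the slab $|u-f(x)|\le(K+1)e$ above the cell. A transverse segment in $\Omega_0$ above this cell, with endpoints outside all slabs, crosses each pair an even number of times.

Choose $y,y'$ independently and uniformly in $\Omega_0$, and cut $[y,y']$ at the cell walls. Almost surely $\chi(y)=\chi(y')$, unless one of the following occurs.

1. The segment meets the front above a bad cell. By (4) and Lemma C.3, this has probability at most $CM^2\rho/t$.
2. It meets a cell wall inside a slab. These parts of the walls have total $n$-dimensional area at most $C(t/\rho)^n\rho^{n-1}Me$. The probability is therefore at most $CMe/\rho$.
3. An endpoint lies in a slab. This has probability at most $CMe/t$.

The sum is at most $CM^2\beta^2\le Cw\beta$. The probability that $\chi(y)\ne\chi(y')$ is at least the relative measure of the less frequent value of $\chi$. Hence $\operatorname{osc}(\chi,\Omega_0)\le Cw\beta\le\beta$. □

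**Lemma D.2** (Stable transport of parity)**.** *Let $\chi$ and $\tilde\chi$ be parity functions of $\Gamma$ and $S_{t,j}\Gamma$. If $\operatorname{osc}(\chi,\Omega_{j-1})\le\beta^{10}$, then $\operatorname{osc}(\tilde\chi,\Omega_j)\le\beta$.*

*Proof.* Normalize $\chi$ so that its more frequent value is zero. Put $\phi=\beta^2$, $\zeta=\beta^8$ and $b=C_1\zeta t$, with $C_1$ a large constant. Apart from a null set of nontransverse parabolas, discard the following points $y\in\Omega_j$.

1. Those for which $\chi(y-\gamma(-q_0))\ne0$, or for which $\{q:\chi(y-\gamma(q))\ne0\}$ has length at least $\zeta$. By Fubini's theorem and Markov's inequality, their volume is at most $C\beta^2t^{n+1}$.
2. Those having a crossing with $|p_j(z)-q|\le\phi$. By the Jacobian formula after Lemma A.2 and Lemma C.1(a), their volume is at most $CM\phi^2t^{n+1}$.
3. Those having a crossing whose position is $(\rho,b,\phi)$-exceptional. By (4) and Lemma C.3, their volume is at most $CM^3\beta^2t^{n+1}$.

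The total is at most $Cw\beta t^{n+1}\le\beta t^{n+1}$. By (5), it suffices to show that every remaining $y$ has an even number of positive crossings.

Order its crossings by $q$, and pair the first with the second, the third with the fourth, and so on. Between the members of a pair we have $\chi=1$, so their parameters differ by less than $\zeta$. An unpaired last crossing has $q>q_0-\zeta>K$, and is not positive.

Suppose that exactly one member of a pair $(z,q),(z',q')$ is positive. Then $|p_j(z)-p_j(z')|\ge2\phi-\zeta$. The position $x(z)$ is good, and $|x(z')-x(z)|<\zeta t$. Slide $z'$ along its sheet to position $x(z)$. Its momentum changes by at most $\zeta t/\rho=\beta^6$, and its new action is within $b$ of $u(z)$. The two momenta still differ by at least $\phi$, so $x(z)$ is exceptional. This is a contradiction. □

## E COMPARISON ON A PATCH

### E.1 The core of a patch

Consider the patch at a point $z\in L$ over $B(\pi(z_0),R/4)$. The same definitions apply to $L'$. Let $X_t(s)$ be the position of $S_tz(s)$, and let $P_t$ be its Taylor polynomial of degree $k-1$.

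For each $j$, consider the sum of squares of the $j\times j$ minors of $DP_0$. By (T3), it is comparable to its maximum on all but a fraction $1/(2n)$ of $\frac12\mathbb D$. Choose $s_*\in\frac12\mathbb D$ where this holds for every $j$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $DP_0(s_*)$. Then

$$\text{every }j\times j\text{ minor of }DP_0\text{ is at most }C\sigma_1\cdots\sigma_j\text{ in absolute value on }\mathbb D.\tag{6}$$

Define the *weight* $A(z)=\prod_i(\sigma_i+\delta)$. By (6) and multilinearity,

$$\mu(\text{patch at }z)\le CA(z),\qquad\delta^n\le A(z)<1.\tag{7}$$

Call $t$ *admissible* for the patch in either of two cases:

- $t=0$ and $\sigma_n\ge\delta/\lambda$;
- $tw\ge\delta/\lambda$, and $t$ is supplied by Lemma A.1 for the tangent plane at $z(s_*)$.

**Lemma E.1** (Core)**.** *For admissible $t$ there is a ball $O\subset\frac34\mathbb D$, centered at $s_*$ and of radius at least $c$, with the following properties.*

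*(a) On $O$, we have $|\det DX_t|\asymp J:=\prod_i(\sigma_i+tw)$, and the least singular value of $DX_t$ is at least $c(\sigma_n+tw)$.*

*(b) Any $s,s'\in O$ are joined by a path that stays within $C|s-s'|$ of $s$ and whose image under $X_t$ has length at most $C|X_t(s)-X_t(s')|$. Moreover, $X_t$ is injective on $O$.*

*Proof.* Put $\nu_j=\prod_{i\le j}(\sigma_i+tw)$. Since $DP_t=DP_0+O(tw)$, (6) bounds the $j\times j$ minors of $DP_t$ by $C\nu_j$.

The singular values of $DP_t(s_*)$ are comparable to $\sigma_i+tw$. For $t>0$ this follows from Lemma A.1, since the patch differential has all singular values comparable to $w$ and Taylor approximation changes singular values by $O(\delta)$.

Make $DP_t(s_*)$ diagonal by orthogonal changes in the source and target. Its leading principal minors are then comparable to $\nu_j$. Their gradients are at most $C\nu_j$ by (T3), so they remain comparable to $\nu_j$ on a ball of radius $c$. Replacing $P_t$ by $X_t$ changes a $j\times j$ minor by at most $C\sum_{i<j}\nu_i\delta^{j-i}\le C\lambda\nu_j$. This proves (a). It also shows that, on this ball, $X=X_t$ has the following property:

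> (∗) The leading principal minors $\Delta_j$ of $DX$ do not vanish, and every $j\times j$ minor is bounded by $C|\Delta_j|$.

We show by induction on the dimension that (∗) gives the paths in (b), on a concentric ball smaller by a constant factor. In dimension one, $X$ is monotone.

In higher dimension, write $X=(X^1,\dots,X^n)$. By (∗), the level set of $X^1$ through $s'$ contains a $C$-Lipschitz graph over a ball of radius $c$ in the variables $s_2,\dots,s_n$. Let $s''$ be the point of this graph whose last $n-1$ coordinates are those of $s$. Then $|s''-s'|\le C|s-s'|$. On the segment $[s,s'']$, the function $X^1$ is monotone and $|\partial_1X|\le C|\partial_1X^1|$. Its image therefore has length at most $C|X^1(s)-X^1(s')|$.

On the graph, the Jacobian of $(X^2,\dots,X^n)$ is the Schur complement of $\Delta_1$. Its minors are the minors of $DX$ containing the first row and column, divided by $\Delta_1$. It therefore satisfies (∗). The induction hypothesis joins $s''$ to $s'$ with image length at most $C|X(s'')-X(s')|\le C|X(s)-X(s')|$.

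Finally, if $X(s)=X(s')$, the path has constant image. Since $DX$ is invertible along it, $s=s'$. □

Let $O'$ be the concentric ball of half the radius.

### E.2 From nearby actions to nearby jets

The next lemma turns a coarse agreement of slopes into a fine agreement of jets. Its constants do not depend on how thin the projected patch is.

**Lemma E.2** (Comparison)**.** *Let $t$ be admissible and $\delta\le b\le\lambda$. Suppose that, for at least half of $O'$ in measure, the point $S_tz(s)=(x,u,p)$ has a partner $(x,u',p')\in S_tL'$ with*

$$|u-u'|\le b,\qquad|p-p'|\le\lambda.$$

*Then $\operatorname{dist}(z,L')\le Cb/w$.*

*Proof.* Since $S_t$ is bi-Lipschitz, we may work with the propagated Legendrians and omit $S_t$ from the notation.

Apply Lemma A.1, with $t_0=1$, to the tangent planes at one pair of partners. It gives $t'\in[1,2]$ such that $\xi=x+t'p$ is a uniformly bi-Lipschitz coordinate on neighborhoods of fixed size in both Legendrians. These neighborhoods contain the patch and all the partners. On them $S_{t'}L=j^1f$ and $S_{t'}L'=j^1f'$, where $f,f'$ have bounded derivatives of orders $1,\dots,k+1$.

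Put $g=f'-f$. Let $Q$ be a ball of radius $Cw$ containing the $\xi$-coordinates of the patch and the partners, and put $G=\sup_Q|\nabla g|$.

Take partners $(x,u,p)$ and $(x,u',p')$, with coordinates $\xi$ and $\xi'$. Let $(x'',u'',p'')\in L$ have coordinate $\xi'$, and put $v=\nabla g(\xi')$. This point is within $C\lambda$ of $(x,u,p)$, so its patch parameter lies in $O$ and within $C\lambda/w$ of $s$. We have

$$p'-p''=v,\qquad x''-x=t'v,\qquad|v|\le C\lambda,$$

and

$$g(\xi')=u'-u''+t'p''\cdot v+\tfrac{t'}2|v|^2.$$

Integrate $du=p\cdot dx$ along the path of Lemma E.1(b). Along it the momentum stays within $C\lambda$ of $p''$, and the projected length is at most $C|v|$. Therefore

$$u''-u=t'p''\cdot v+O(\lambda|v|).$$

The linear terms cancel, leaving $|g(\xi')|\le b+C\lambda G$. Since $|\xi-\xi'|\le2\lambda$, also $|g(\xi)|\le b+C\lambda G$.

The points $\xi$ fill a fixed fraction of $Q$. Apply (T3), after rescaling, to the Taylor polynomial of $g$ of degree $k$. This gives

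$$\sup_Q|g|+wG\le C\big(b+\lambda G+w^{k+1}\big).$$

The term $C\lambda G$ is absorbed by $wG$. Hence $\sup_Q|g|+G\le Cb/w$, which proves the lemma. □

### E.3 Passing between positions and labels

Let $t$ be admissible, let $r\le c(\sigma_n+tw)$, and suppose that $\lambda r\ge\delta$. By Lemma E.1(a) and path lifting, every grid cube of side $r$ that meets $X_t(O')$ lies in $X_t(O)$. These cubes have total volume at most $CJ$. Injectivity and the Jacobian bound then give:

> (†) A set occupying at most a fraction $\eta$ of each such cube has preimage in $O'$ of measure at most $C\eta$.

By Lemma C.3, the $(\lambda r,\lambda^4r,\lambda)$-exceptional points occupy at most a fraction $CM^3\lambda=Cw$ of each cube. Thus

$$\big|\{s\in O':\ X_t(s)\text{ is }(\lambda r,\lambda^4r,\lambda)\text{-exceptional for }S_t(L\sqcup L')\}\big|\le Cw.\tag{8}$$

## F PROOF OF ALMOST LIPSCHITZ RECOVERY

Put $\tau=\delta\lambda^{-6}$.

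**Lemma F.1** (Thick patches)**.** *Let $z\in L\sqcup L'$ lie over $B(\pi(z_0),R/4)$. If its patch has $\sigma_n\ge\tau$, then $z$ is within $\tau$ of the other Legendrian.*

*Proof.* Say $z\in L$. Take $t=0$, $r=\lambda\tau$ and $b=\lambda^4r=\delta/\lambda$. By (8) and Lemma C.4, for all $s\in O'$ outside a set of measure $Cw$, the position $X_0(s)$ is nonexceptional and $\pi z(s)$ is within $C\delta$ of $\pi(z')$ for some $z'\in L'$.

Slide $z'$ along its sheet to position $X_0(s)$. Its action then differs from that of $z(s)$ by at most $C\delta\le b$. Since the position is nonexceptional, the momenta differ by less than $\lambda$. Lemma E.2 gives distance at most $Cb/w\le\tau$. □

Now set $N=4(n+6)10^n$ and $I=\lceil\sqrt k\rceil$. For $0\le i\le I$, define

$$e_i=\tau\lambda^{-N(n+1+i)},\qquad a_i=\lambda^{Ni(i+1)/2},\qquad V_i=B\big(\pi(z_0),2^{-i}R/4\big).$$

Take $C_n=(3n+1)(n+4)N$. Then

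$$e_I=\delta^{\,1-(3n+1)(6+N(n+1+I))/k}\le\delta^\theta.\tag{9}$$

**Lemma F.2** (Induction on weight)**.** *For $0\le i\le I$, every $z\in L\sqcup L'$ over $V_i$ with $A(z)\ge a_i$ is within $e_i$ of the other Legendrian.*

*Proof.* The case $i=0$ is empty by (7). Assume the statement for some $i<I$. Let $z$ lie over $V_{i+1}$ and satisfy $A(z)\ge a_{i+1}$. Say $z\in L$. By Lemma F.1 we may assume that $\sigma_n<\tau$.

*Step 1: propagation enlarges the patch.* By Lemma A.1, choose an admissible $t\in[e_{i+1},2e_{i+1}]$. Since $tw\ge\delta$ and $\sigma_n+\delta\le2\tau$,

$$J\ge A(z)\frac{tw}{2\tau}\ge a_{i+1}\frac{\lambda e_{i+1}}\tau=a_i\lambda^{1-N(n+1)}\ge a_i\lambda^{-nN}.\tag{10}$$

Put $\beta_j=\lambda^{(n+6)10^{n-j}}$ for $0\le j\le n$, and $\rho_0=\beta_0^2t$. Then $\beta_{j-1}=\beta_j^{10}$ and $\beta_0^4t=\lambda^Nt\ge e_i$.

*Step 2: most windows contain no unmatched sheet.* Call a point of $L\sqcup L'$ over $V_i$ *far* if its distance from the other Legendrian exceeds $e_i$. By the induction hypothesis, far points have weight less than $a_i$.

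In each Legendrian take a maximal $cw$-separated set of far points, and let $T$ be the union of their patches. For small $c$, the set $T$ contains a $cw$-neighborhood of every far point in its own Legendrian. By (7), $\mu(T)\le CMa_i$.

If a far point is $\rho_0$-regular, then $T$ contains the part of its sheet above a ball of radius $cw\rho_0$. This part has $\mu$-measure $c(w\rho_0)^n$. Such parts are disjoint when the front projections of their centers are $t$-separated. The projections of all $\rho_0$-regular far points are therefore covered by at most $CMa_i(w\rho_0)^{-n}$ balls of radius $t$.

For $s\in O'$, form the balls $\Omega_j$ of Appendix D with center $\pi z(s)$. They lie in $V_i$. Call $s$ *clean* if no $\rho_0$-regular far point lies over $\Omega_{-1}$.

If $s$ is not clean, then $X_t(s)$ is within $Ct$ of the position of the center of a covering ball. By Lemma E.1, each ball accounts for a set of labels of measure at most $Ct^n/J$. Using (10), the labels that are not clean have measure at most

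$$CM\Big(\frac t{w\rho_0}\Big)^n\frac{a_i}J\le Cw^{-2n}\lambda^{-nN/2}\lambda^{nN}\le Cw.\tag{11}$$

*Step 3: transport the parity.* For clean $s$, Lemma D.1 applies with $\beta=\beta_0$. Apply Lemma D.2 successively with $\beta=\beta_1,\dots,\beta_n$. A parity function $\chi_t$ of $S_t(L\sqcup L')$ then satisfies

$$\operatorname{osc}(\chi_t,\Omega_n)\le\lambda^{n+6}.\tag{12}$$

*Step 4: find partners.* Put $r=\lambda t$ and $b=\lambda^4r$. Let $W$ be a grid cube of side $r$ containing $X_t(s)$ for some clean $s$. Above $W$, the propagated core is a jet $j^1f$. The vertical segments

$$\Sigma_x=\{x\}\times[f(x)-b,\ f(x)+b],\qquad x\in W,$$

lie in the ball $\Omega_n$ associated with $s$.

Suppose that $x\in W\cap X_t(O')$ is not $(\lambda r,b,\lambda)$-exceptional. Every point of $S_t(L\sqcup L')$ over $\Sigma_x$ has momentum within $\lambda$ of $\nabla f(x)$. If such a point belongs to $S_tL$, then (2) puts its patch parameter in $O$, and injectivity shows that it equals $j^1f(x)$. If it belongs to $S_tL'$, it is a partner in the sense of Lemma E.2.

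So when there is no partner, $\Sigma_x$ has exactly one crossing. This crossing is transverse and lies at the midpoint. Hence $\chi_t$ takes each of its two values on a part of $\Sigma_x$ of length $b$. By (12), the set of such $x$ has measure at most

$$\lambda^{n+6}t^{n+1}/b=\lambda r^n.$$

Combine this bound with (†), (8) and (11). All $s\in O'$ outside a set of measure $Cw$ have partners. Lemma E.2 now gives $\operatorname{dist}(z,L')\le C\lambda^5t/w\le e_{i+1}$. □

*Proof of Theorem 3.2.* By (7),

$$a_I\le\lambda^{Nk/2}\le w^{nk}=\delta^n\le A(z_0).$$

Lemma F.2 and (9) give $\operatorname{dist}(z_0,L')\le e_I\le\delta^\theta$. The hypotheses are symmetric in $L$ and $L'$. □

## G PROOFS OF THE RECOVERY RESULTS AND THE LOWER BOUND

### G.1 Profiles

*Proof of Corollary 4.1.* A ray ending in $U_{R/2}$ has its label at distance at least $cR$ from $\partial\mathbb D$, because the rim misses $U$. Both terminal Legendrians therefore belong to $\mathcal L_k(C,U_{R/2})$. Theorem 3.2, with margin $R/2$, gives a label $s'$ such that

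$$|\Phi(j^1u_0(s))-\Psi(j^1v_0(s'))|\le\delta^\theta.$$

The lower Lipschitz bound for $\Psi$ yields

$$|j^1u_0(s)-j^1v_0(s')|\le K\big(\delta^\theta+\|\Phi-\Psi\|_{C^0(\mathcal Z)}\big).$$

This also bounds $|s-s'|$. Since $j^1v_0$ is Lipschitz, we may replace $s'$ by $s$. □

### G.2 Contact maps

*Proof of Corollary 4.2.* Use the coordinates $(x,a,b)=(x,p,u-p\cdot x)$. In them $\alpha=db+x\cdot da$, and the training jets are level sets of $(a,b)$. Their points form a $Ch$-dense subset of a ball of radius $c$ about $z$.

For each such point $z'$, Theorem 3.2 gives $z''$ on the same training jet with $|\Phi(z')-\Psi(z'')|\le\delta^\theta$. The rim condition and $K\ge2$ keep $z''$ at distance at least $c$ from $\partial\mathcal Z$. Thus $\Psi(\mathcal Z)$ contains a ball of radius $c$ about $\Psi(z'')$. It follows that $\Theta=\Psi^{-1}\circ\Phi$ is defined, with bounded $C^k$ norm, on a ball of fixed radius about $z$.

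The function $G=(a,b)\circ\Theta-(a,b)$ is $O(\delta^\theta)$ on a $Ch$-dense subset of that ball. Put $r=\delta^{\theta/k}$, and let $P$ be the Taylor polynomial of $G$ at $z$ of degree $k-1$. On $B(z,r)$,

$$\sup|P|\le C\delta^\theta+Ch\sup\|DP\|\le C\delta^\theta+C(h/r)\sup|P|.$$

By (3), $h/r\to0$ as $\delta\to0$. Hence $|G(z)|+\|DG(z)\|\le C\eta$, where $\eta=\delta^{\theta(1-1/k)}$. At $z$ we obtain

$$\Theta^*\alpha=db+(x\circ\Theta)\cdot da+O(\eta).$$

This form is a multiple of $db+x\cdot da$. Evaluation on $\partial_b$ shows that the multiple is $1+O(\eta)$. Evaluation on the $\partial_{a_i}$ then gives $x\circ\Theta=x+O(\eta)$. Thus $|\Theta(z)-z|\le C\eta$, and applying $\Psi$ finishes the proof. □

### G.3 A screened focus

*Proof of Proposition 3.3.* Fix disjoint closed unit balls $D_1,D_2\subset\mathbb R^n$. Fix a smooth compactly supported $\bar u$ equal to $-|s|^2/2$ near both. Let $f$ be supported in their interiors. Under $S_1$, the ray of $\bar u+f$ with label $s\in D_1\cup D_2$ ends at

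$$x=\nabla f(s),\qquad u=f(s)-s\cdot\nabla f(s)+\tfrac12|\nabla f(s)|^2.$$

In the coordinates $(x,u-|x|^2/2)$, this part of the front is

$$T(f)=\{(\nabla f(s),\ f(s)-s\cdot\nabla f(s)):\ s\in D_1\cup D_2\}.$$

The set $T(f)$ scales linearly with $f$. The rest of the front does not depend on $f$.

Fix a nonzero smooth bump $g$ in $D_1$. For small $\eta$, the Lipschitz image $T(g)$ has an $\eta$-net with at most $C\eta^{-n}$ points. Choose equally many $c\eta$-separated labels in the middle of $D_2$. Using disjoint cutoffs of affine functions, construct $\psi$ supported in $D_2$ such that $T(\psi)$ contains the net and $\|\psi\|_{C^{k+1}}\le C\eta^{-k-1}$. Set

$$u_0=\bar u+\eta^{k+1}\psi,\qquad v_0=u_0+\eta^{k+1}g.$$

Both profiles are uniformly bounded in $C^{k+1}$. Since $T(\psi+g)=T(\psi)\cup T(g)$, their fronts are within Hausdorff distance $\varepsilon=C\eta^{k+2}$. On the other hand, $\|u_0-v_0\|_\infty=c\eta^{k+1}$, as required. Because $S_1$ is bi-Lipschitz on bounded momenta, the terminal Legendrians are also at Hausdorff distance at least $c\eta^{k+1}$. □

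## H ADDITIONAL RELATED WORK

**Uniqueness.** The first step of Appendix B, that equal fronts have equal slopes almost everywhere, is the argument behind Zakalyukin's lemma. Honda et al. (2021) extend that lemma to frontals and retain the assumption of a dense regular set. Fu (1989) proves that a closed Lagrangian integral current with locally bounded momentum is determined by its action on the forms $\varphi\,dx_1\wedge\dots\wedge dx_n$. Theorem 3.1 is an unoriented, set-theoretic counterpart of his theorem. The principle that the visible part of a cycle determines its vertical part is due to Fu. Formula (5) is an elementary analogue, modulo two, of convolution of constructible functions (Schapira, 1991).

**Geometric inference.** Chazal et al. (2008) prove Hausdorff stability of curvature measures of offsets under a reach-type hypothesis. Cohen-Steiner & Commaret (2026) give continuity results for normal cycles in $C^0$ topologies. Tinarrage (2019) lifts samples of an immersed manifold by estimating its tangent spaces. In Theorem 3.2, all regularity is imposed on the unobserved Legendrian. The observed front need not have positive reach, be immersed, or have constant dimension.
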